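# TreeMuon: Near-Optimal Gradient Complexity in the Spectral Norm at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized method *DeMuon-A* assumes that the $p$th derivative of the objective is Lipschitz in the spectral norm, and uses this assumption to reduce the effect of noise. We ask what the same assumption is worth when gradients are exact. For convex minimization over a spectral-norm ball of radius $R$, we show that the best dimension-free error of a deterministic method with $K$ gradient queries is
$$
\min\Big\{\frac{L_*R^2}{K},\ \frac{L_*R^2}{K^2}+\frac{L_{p,*}R^{p+1}}{K^p}\Big\},
$$
up to a power of $\log K$, for every $p\ge2$. Here $L_*$ and $L_{p,*}$ are the Lipschitz constants of the first and $p$th derivatives. Thus gradients alone attain both Nesterov's dependence on $L_*$ and the dependence on $L_{p,*}$ of optimal $p$th-order tensor methods. The upper bound comes from a new method, *TreeMuon*, which nests extrapolations over all time scales. It needs neither Lipschitz constant, tolerates noise, and can be run over a communication graph.

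## 1 Introduction

*Muon* (Jordan et al., 2024) moves a matrix variable along the matrix sign of a momentum $M^{(t)}$. With weight decay, its update reads
$$
O^{(t)}=-R\,\mathrm{msgn}(M^{(t)})\in\underset{\|X\|\le R}{\arg\min}\ \langle M^{(t)},X\rangle,\qquad X^{(t+1)}=(1-\eta)X^{(t)}+\eta O^{(t)},
$$
where $\|\cdot\|$ is the spectral norm. This is a conditional gradient step (Pethick et al., 2025). When the objective is shared among $N$ nodes, the underlying problem is
$$
f^*:=\min_{X\in\mathcal B}\ f(X),\qquad f:=\frac1N\sum_{i=1}^Nf_i,\qquad \mathcal B:=\{X\in\mathbb R^{m\times n}:\|X\|\le R\}.\tag{1}
$$

He, Ren, Mao and Larsson (2025) introduced the decentralized methods *DeMuon* and *DeMuon-A* for unconstrained nonconvex problems. *DeMuon-A* assumes a Lipschitz $p$th derivative in the spectral norm, and its stochastic rate improves with $p$. This improvement concerns only the noise. With exact gradients, their stationarity bound is of order $K^{-1/2}$ at best, whatever $p$ is.

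This raises a question: *does each further order of smoothness help a method that sees only exact gradients?* For convex problems in the Euclidean norm the answer is no, because the hardest functions are quadratic. We show that in the spectral norm every order helps, and we determine by how much.

Our contributions are the following.

- We propose *TreeMuon* and prove the dimension-free rate $\widetilde{\mathcal O}(L_*R^2/K^2+L_{p,*}R^{p+1}/K^p)$ for convex $f$ and every $p\ge2$. For $p\ge3$, the leading term is the Euclidean one and does not involve $L_{p,*}$.
- Under the noise model of *DeMuon*, the bound gains only the usual statistical term, up to logarithms, with linear speedup in $N$.
- We prove a lower bound that matches the better of *TreeMuon* and the conditional gradient method for all values of $L_*$, $L_{p,*}$, $R$ and $K$, up to a power of $\log K$.

Three lines of work are closest to ours. Appendix A discusses others.

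With only a Lipschitz gradient, the conditional gradient method has error $\mathcal O(L_*R^2/K)$. Guzmán and Nemirovski (2015) showed that this is optimal on high-dimensional $\ell_\infty$ and spectral-norm balls, up to a logarithm.

With a Lipschitz $p$th derivative, Doikov and Nesterov (2023) obtained $\mathcal O(L_{p,*}R^{p+1}/K^p)$. Contreras, Guzmán and Martínez-Rubio (2024) proved that this rate is nearly optimal in the $\ell_\infty$ geometry. These methods query all derivatives up to order $p$, whereas ours queries only the first.

Adaptive gradient methods attain $\widetilde{\mathcal O}(\Lambda R^2/K^2)$ when one structured preconditioner of trace $\Lambda$ dominates the Hessian at *every* point (Ene et al., 2021; Xie et al., 2025; Kovalev, 2026). The ratio $\Lambda/L_*$ can grow with the dimension. We make no assumption of this kind.

Section 2 fixes the notation and assumptions. Section 3 presents *TreeMuon* and its guarantees, and Section 4 presents the lower bound. The proofs are in Appendices B–D.

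## 2 Notation and assumptions

We write $\|\cdot\|_*$ for the nuclear norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a multilinear form $\mathcal T$, we let $\|\mathcal T\|_*$ be its maximum over arguments of spectral norm at most one. The $j$th derivative of $f$ is $\mathcal D^jf$. The matrix sign $\mathrm{msgn}(M)$ is obtained from $M$ by replacing its nonzero singular values by one. For positive semidefinite $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$, set
$$
q_{P,Q}(X):=\mathrm{tr}(X^TPX)+\mathrm{tr}(XQX^T)\le(\mathrm{tr}P+\mathrm{tr}Q)\|X\|^2.\tag{2}
$$
The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. We fix a minimizer $X^*$ of (1).

**Assumption 1.**

(a) The function $f$ is convex on $\mathbb R^{m\times n}$.

(b) $\|\nabla f(X)-\nabla f(Y)\|_*\le L_*\|X-Y\|$ for all $X,Y$.

(c) For some integer $p\ge2$, $\|\mathcal D^pf(X)-\mathcal D^pf(Y)\|_*\le L_{p,*}\|X-Y\|$ for all $X,Y$.

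(d) Node $i$ has an unbiased estimator $G_i(X;\xi_i)$ of $\nabla f_i(X)$. Its error $\zeta_i$ satisfies $\mathbb E[\zeta_i^T\zeta_i]\preceq V^TV$ for a fixed matrix $V$. Samples are independent across nodes and queries.

**Remark 1.** (i) Parts (b)–(d) are the smoothness and noise conditions of *DeMuon-A*, with independence made explicit. We impose smoothness only on $f$, and the $f_i$ need not be convex.

(ii) A *query* at $X$ returns $G(X):=\frac1N\sum_iG_i(X;\xi_i)$ with fresh samples. Given the past, its error $\zeta$ is centered and satisfies $\mathbb E[\zeta^T\zeta]\preceq V^TV/N$. On a strongly connected graph of diameter $D$, a query takes at most $2D$ rounds: sum along a shortest-path tree into a root, then broadcast. All nodes then hold identical iterates. We count queries, and do not try to optimize the dependence on the graph.

## 3 TreeMuon: A Muon with nested extrapolation

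*TreeMuon* runs in passes of $T=2^J$ steps, where $J\ge2$. Its parameters are
$$
s:=J^2,\qquad\gamma:=s^{-2},\qquad\theta:=s^{-5(p+1)}.\tag{3}
$$
A pass starts at $X\in\mathcal B$ and produces directions $O_1,\dots,O_T\in\mathcal B$. We record a weighted sum of matrices as a pair $b=(B,a)$, where $a$ is the total weight, and write $\mathrm{av}(b):=B/a$. For a time interval $I$, let $h(I):=\sum_{t\in I}(O_t,1)$.

**The tree.** Each vertex $v$ carries an interval $I_v$, an order $r_v$, a weight $\pi_v$ and a pair $b_v$. The root $o$ carries $(\{1,\dots,T\},\,0,\,1,\,(TX,T))$. A vertex carrying $(I,r,\pi,b)$ is a leaf if $|I|\le s^r$. Otherwise, let $I'$ and $I''$ be the first and second halves of $I$. The vertex then has three children:

| child | interval | order | weight | pair |
|---|---|---|---|---|
| left | $I'$ | $r$ | $(1-\theta)\pi$ | $b$ |
| extrapolated | $I'$ | $r+1$ | $\theta\pi$ | $b$ |
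| right | $I''$ | $r$ | $\pi$ | $b+\gamma^{-r}h(I')$ |

The shape of the tree is known in advance, and $b_v$ depends only on directions chosen before $I_v$ begins. Let $\mathcal L$ be the set of leaves and $k:=|\mathcal L|$. Each leaf has two query points,
$$
Z_v^-:=\mathrm{av}(b_v),\qquad Z_v^+:=\mathrm{av}\big(b_v+\gamma^{-r_v}h(I_v)\big).
$$
An extrapolated child therefore moves $1/\gamma$ times faster than its parent. It has a small weight and is queried less often.

**The damping.** The *Muon* subproblem is damped by a form $q_{P,Q}$. The procedure $\mathrm{Update}(P,Q,E)$ sets
$$
\hat P=(P^2+k^{-2}EE^T)^{1/2},\qquad\hat Q=(Q^2+k^{-2}E^TE)^{1/2},
$$
and returns
$$
P^+=(\hat P^2+AA^T)^{1/2},\qquad Q^+=(\hat Q^2+B^TB)^{1/2},\tag{4}
$$
where the splitting $E=A+B$ minimizes $\mathrm{tr}P^++\mathrm{tr}Q^+$.

---

**Algorithm 1** One pass of *TreeMuon*

**Input:** $X\in\mathcal B$ and $J\ge2$. **Initialize:** $P=0$, $Q=0$.

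**For** $t=1,\dots,T$:

1. Query $G_v^-=G(Z_v^-)$ for each leaf with $\min I_v=t$.
2. Form the momentum
$$M_t=\sum_{v\in\mathcal L:\ \max I_v<t}\pi_v|I_v|G_v^++\sum_{v\in\mathcal L:\ t\in I_v}\pi_v(t+1-\min I_v)G_v^-.$$
3. Choose $O_t\in\arg\min_{O\in\mathcal B}\{\langle M_t,O\rangle+q_{P,Q}(O)/R\}$.
4. For each leaf with $\max I_v=t$, query $G_v^+=G(Z_v^+)$ and set
$$E_v=\pi_vs^{3r_v}(G_v^+-G_v^-),\qquad(P,Q)\leftarrow\mathrm{Update}(P,Q,E_v).$$

**Output:** $X^+=\frac12X+\frac1{2T}\sum_{t=1}^TO_t$.

---

When $P=Q=0$, step 3 is the *Muon* step. Our first result bounds the cost of a pass. It is proved in Section C.1.

**Theorem 1 (query count).** *Algorithm 1 makes at most $18T$ queries, all at points of $\mathcal B$.*

The next result, proved in Section C.2, shows that a pass halves the optimality gap up to an additive error.

**Theorem 2 (error of one pass).** *Under Assumption 1, the output of Algorithm 1 satisfies*
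$$
\mathbb E f(X^+)-f^*\le\frac{f(X)-f^*}2+C\Big(J^{10p+14}\frac{L_*R^2}{T^2}+J^{10p^2+13p+3}\frac{L_{p,*}R^{p+1}}{T^p}+J\frac{R\|V\|_*}{\sqrt{NT}}\Big).
$$

Repeating the pass gives the main upper bound, proved in Section C.3.

**Theorem 3 (convergence).** *Suppose that Assumption 1 holds and $K\ge289$. Let $J$ be the largest integer with $1+36J2^J\le K$. Start from $-R\,\mathrm{msgn}(G(0))$ and run $2J$ successive passes. This uses at most $K$ queries, and the final point $\hat X\in\mathcal B$ satisfies*
$$
\mathbb Ef(\hat X)-f^*\le C(\log K)^{18p^2}\Big(\frac{L_*R^2}{K^2}+\frac{L_{p,*}R^{p+1}}{K^p}\Big)+C(\log K)^{3/2}\frac{R\|V\|_*}{\sqrt{NK}}.
$$

**Remark 2.** (i) The bound does not involve $m$ or $n$, even logarithmically. The method uses only $R$, $p$ and $K$. Applied to functions of the diagonal of $X$, it gives the same rate on $\ell_\infty$ balls.

(ii) *DeMuon-A* extrapolates in order to cancel Taylor terms. Extrapolation has a different role here. By convexity, new curvature can appear along the trajectory only if the objective bends upward a little farther on. The extrapolated children turn this bending into a gain that pays for the new curvature.

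(iii) Theorem 3 is a statement about query complexity. Step 3 and (4) are explicit convex programs that need no queries, but they cost more than a matrix sign. The power of $\log K$ is large, and we make no claim of practical speed.

## 4 A matching lower bound

In this section the oracle is exact. Let $\mathcal R_p(K)$ be the minimax value of $f(\hat X)-f^*$ over functions satisfying Assumption 1(a)–(c). The infimum is over deterministic methods that query the value and gradient at $K$ arbitrary points and output $\hat X\in\mathcal B$. The two theorems below are proved in Appendix D.

**Theorem 4 (lower bound).** *There is an absolute constant $c_0$ such that, whenever $K\ge1$ and $\min\{m,n\}\ge c_0K$,*
$$
\mathcal R_p(K)\ge c\,\varepsilon_p(K),\qquad\text{where}\quad\varepsilon_p(K):=\min\Big\{\frac{L_*R^2}K,\ \frac{L_*R^2}{K^2}+\frac{L_{p,*}R^{p+1}}{K^p}\Big\}.
$$

**Theorem 5 (minimax rate).** *For every $p\ge2$, $K\ge289$ and $\min\{m,n\}\ge c_0K$,*
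$$
c\,\varepsilon_p(K)\le\mathcal R_p(K)\le C(\log K)^{18p^2}\varepsilon_p(K).
$$

**Remark 3.** (i) For $p\ge3$, the Euclidean rate $L_*R^2/K^2$ holds up to logarithms once $K^{p-2}\ge L_{p,*}R^{p-1}/L_*$. For $p=2$, the constant $L_{2,*}$ stays in the leading term for all large $K$.

(ii) Every order gives a polynomial gain. Take $R=1$, $L_*=\epsilon^{-1}$ and $L_{p,*}=\epsilon^{-p}$, which is the scaling of a log-sum-exp loss at temperature $\epsilon$. On this class, accuracy $\epsilon$ takes $\widetilde\Theta(\epsilon^{-1-1/p})$ gradients. With only a Lipschitz gradient it takes $\widetilde\Theta(\epsilon^{-2})$.

# Appendix

## A Related works

**Muon and higher-order smoothness.** The multi-extrapolation in *DeMuon-A* comes from He, Lu, Sun and Deng (2025). Zhang and Lin (2026) also use higher-order smoothness to speed up *Muon* under noise, and Zhang et al. (2026) study other communication schemes for decentralized *Muon*. These works treat nonconvex stochastic problems. In the Euclidean convex setting, Nesterov (2021) showed that a second-order oracle can exploit third-order smoothness. Sherman (2017) accelerated bilinear box–simplex games with a position-dependent metric built from the entries of the matrix.

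**Sources of the tools.** Acceleration by querying running averages of an optimistic online learner follows Cutkosky (2019). Treating delayed gradients as errors in a hint follows Flaspohler et al. (2021). Querying components at different frequencies is in the spirit of Lan (2016). The update (4) is a two-sided relative of Shampoo and ASGO (Gupta et al., 2018; An et al., 2025). Xie et al. (2025) prove a logarithmic matrix inequality related to (10) below. The norm in (5) is that of Lust-Piquard and Pisier (1991). Lemma 3 is a one-sided form of the argument of Nisan and Szegedy (1994).

## B Proof overview

The proof of Theorem 2 has three steps. Lemma 5 bounds the new gap by a linear regret minus a nonnegative gain $\mathcal E$. Lemma 6 bounds the regret by a norm of the gradient differences. Lemma 7, the main step, bounds this norm by $\mathcal E$, the curvature at the starting point, and Taylor remainders of order $p+1$. This appendix collects the tools.

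Call a finite family $(Y_j)$ in $\mathbb R^{m\times n}$ *$\sigma$-bounded* if $\sum_jY_jY_j^T\preceq\sigma^2I$ and $\sum_jY_j^TY_j\preceq\sigma^2I$. Define
$$
\|(E_j)\|_{\rm rc}:=\min_{A_j+B_j=E_j}\Big\{\mathrm{tr}\Big(\sum_jA_jA_j^T\Big)^{1/2}+\mathrm{tr}\Big(\sum_jB_j^TB_j\Big)^{1/2}\Big\}.\tag{5}
$$
The two traces are the nuclear norms of the horizontally stacked $A_j$ and the vertically stacked $B_j$. The dual of an infimal convolution of two norms is the maximum of their duals. Hence
$$
\sigma\|(E_j)\|_{\rm rc}=\max\Big\{\sum_j\langle E_j,Y_j\rangle:(Y_j)\text{ is }\sigma\text{-bounded}\Big\}.\tag{6}
$$

**Lemma 1.** *If $(Y_j)$ is $\sigma$-bounded and $\mathcal T$ is a $2d$-linear form, then*
$$
\Big|\sum_{j_1,\dots,j_d}\mathcal T[Y_{j_1},Y_{j_1},\dots,Y_{j_d},Y_{j_d}]\Big|\le(8\sigma^2)^d\|\mathcal T\|_*.
$$

*Proof.* The noncommutative Grothendieck inequality (Pisier, 1978; Haagerup, 1985) states the following. For every bilinear form $\mathcal S$ of norm at most one on a C\*-algebra, there are states $\omega_1,\dots,\omega_4$ with
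$$
|\mathcal S[x,y]|\le(\omega_1(x^*x)+\omega_2(xx^*))^{1/2}(\omega_3(y^*y)+\omega_4(yy^*))^{1/2}.
$$
A real bilinear form on $\mathbb R^{m\times n}$ extends to square complex matrices by taking a corner and complexifying. This multiplies its norm by at most $4$. Cauchy–Schwarz now gives the case $d=1$. For general $d$, apply this case to one pair of arguments at a time. ∎

The next lemma shows that Gaussian smoothing is nearly polynomial in the variances. Its error is dimension-free, although the spectral norm of the Gaussian sum is not.

**Lemma 2.** *Let $(Y_j)_{j\le k}$ be $\sigma$-bounded, let $g_j$ be independent standard normals, and let $H$ be convex with $H(0)=0$. For $x\in\mathbb R_+^k$, put $\phi(x):=\mathbb EH(\sum_j\sqrt{x_j}g_jY_j)$.*

*(i) The function $\phi$ is nonnegative and nondecreasing in each coordinate.*

*(ii) If $\nabla H$ is $L$-Lipschitz, then $\phi(\mathbf 1)\le4L\sigma^2$.*

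*(iii) Suppose that $\mathcal D^pH$ is $L$-Lipschitz, and put $\varrho:=9\cdot2^pL\sigma^{p+1}$. There is a polynomial $\Pi$ of degree at most $p/2$ with $\Pi(0)=0$ and*
$$|\phi(x)-\Pi(x)|\le\varrho\|x\|_\infty^{(p+1)/2}\qquad\forall x\in\mathbb R_+^k.$$

*(iv) In the setting of (iii), for $x\in[0,1]^k$ and $\kappa\ge1$,*
$$\phi(\kappa^2x)\le\big(1+C(\kappa-1)\kappa^{p-1}\big)\phi(x)+C\kappa^{p+1}\varrho.$$

*Proof.* Increasing $x$ adds an independent centered Gaussian, so (i) follows from Jensen's inequality.

For (ii) and (iii) we may assume that $H$ is smooth. Indeed, mollification preserves the Lipschitz constants, and the expectations and derivatives involved converge. Put $U=\sum_jg_jY_j$ and $\mathcal A_xH(X)=\frac12\sum_jx_j\mathcal D^2H(X)[Y_j,Y_j]$. Gaussian integration by parts gives
$$
\frac{d}{dt}\mathbb EH(X+\sqrt tU)=\mathbb E\mathcal A_{\mathbf 1}H(X+\sqrt tU).
$$
By Lemma 1, every smooth $H$ with an $L$-Lipschitz gradient, convex or not, therefore satisfies
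$$
|\mathbb EH(X+\sqrt tU)-H(X)|\le4L\sigma^2\qquad\forall X,\ t\in[0,1].\tag{7}
$$
This proves (ii).

For (iii), let $d=\lfloor p/2\rfloor$ and $\Pi(x)=\sum_{i=1}^d\mathcal A_x^iH(0)/i!$. After replacing $Y_j$ by $\sqrt{x_j}Y_j$ and $\sigma$ by $\sigma\|x\|_\infty^{1/2}$, it suffices to treat $x=\mathbf 1$. By Taylor's theorem in $t$, there is $t\in[0,1]$ with
$$
\phi(\mathbf 1)-\Pi(\mathbf 1)=\mathcal A_{\mathbf 1}^d\tilde H(0)/d!,\qquad\text{where}\quad\tilde H(X):=\mathbb EH(X+\sqrt tU)-H(X).
$$
By Lemma 1, this is at most $(4\sigma^2)^d\|\mathcal D^{2d}\tilde H(0)\|_*$ in absolute value. Applying (7) to the functions $X\mapsto\mathcal D^{p-1}H(X)[A_1,\dots,A_{p-1}]$ with $\|A_i\|\le1$ gives $\|\mathcal D^{p-1}\tilde H\|_*\le4L\sigma^2$ everywhere. This settles odd $p$. For even $p$, note that $\mathcal D^p\tilde H$ is $2L$-Lipschitz. A difference quotient of $\mathcal D^{p-1}\tilde H$ with step $\sigma$ then gives $\|\mathcal D^p\tilde H\|_*\le8L\sigma+L\sigma$, as required.

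For (iv), the polynomial $y\mapsto\Pi(y^2x)$ has degree at most $p$. By (i) and (iii), it is bounded by $\phi(x)+\varrho$ on $[0,1]$. Its coefficients are thus at most $C(\phi(x)+\varrho)$ in absolute value, so
$$
\Pi(\kappa^2x)-\Pi(x)\le C(\kappa-1)\kappa^{p-1}(\phi(x)+\varrho).
$$
Now apply (iii) at $x$ and at $\kappa^2x$. ∎

**Lemma 3.** *Let $\Pi$ be a polynomial of degree at most $d$ with $\Pi(0)=0$ and $-\beta\le\Pi\le\alpha$ on $\{0,1\}^l$. With $\mathbf e_i$ the standard basis vectors,*
$$
\sum_{i=1}^l\Pi(\mathbf e_i)\le\frac\alpha y+2d^4y(\alpha+\beta)\qquad\forall y\in(0,1].
$$

*Proof.* Let $u(y)=\mathbb E\Pi(\xi)$, where the $\xi_i$ are independent Bernoulli variables of mean $y$. Then $u$ is a polynomial of degree at most $d$ with $u(0)=0$, $u'(0)=\sum_i\Pi(\mathbf e_i)$, and $-\beta\le u\le\alpha$ on $[0,1]$. Markov's inequality states that $\max|u'|\le2d^2\max|u|$ on $[0,1]$. Applying it twice gives $|u''|\le4d^4(\alpha+\beta)$. Hence $\alpha\ge u(y)\ge yu'(0)-2d^4y^2(\alpha+\beta)$. ∎

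The last tool describes the update (4).

**Lemma 4.** *Let $P_0=0$, $Q_0=0$ and $(P_j,Q_j)=\mathrm{Update}(P_{j-1},Q_{j-1},E_j)$ for $j\le k$. Put $\tau=\mathrm{tr}P_k+\mathrm{tr}Q_k$. Then $P_j$ and $Q_j$ are nondecreasing in the semidefinite order, and the following hold.*

*(i) There are $w_j\ge0$ with $\sum_jw_j\le2\tau$ and $\langle E_j,D\rangle^2\le w_j\,q_{P_j,Q_j}(D)$ for all $D$.*

*(ii) $\tau\le(16+6\log k)\|(E_j)\|_{\rm rc}$.*

*Proof.* Monotonicity holds because the square root is operator monotone. Let $E_j=A_j+B_j$ be the splitting in (4). Note that $\mathrm{tr}P_j=\|[\hat P_j,A_j]\|_*$, and similarly for $Q_j$. By optimality, the two nuclear norms have a common partial subgradient $Y_j$ with respect to $A_j$ and $B_j$.

Thus some $[W_j,Y_j]$ is a subgradient of the nuclear norm at $[\hat P_j,A_j]$. Any subgradient $S$ at a matrix $Z$ satisfies $\|S\|\le1$, $\langle Z,S\rangle=\|Z\|_*$ and $(ZZ^T)^{1/2}S=Z$. Using this on both sides, we get
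$$
\|Y_j\|\le1,\qquad A_j=P_jY_j,\qquad B_j=Y_jQ_j,\qquad\hat P_j=P_jW_j,
$$
and $\mathrm{tr}P_j=\langle\hat P_j,W_j\rangle+\langle A_j,Y_j\rangle$. Moreover, $\langle\hat P_j,W_j\rangle\le\mathrm{tr}\hat P_j$ and
$$
0\le\mathrm{tr}\big((I-W_j)^TP_j(I-W_j)\big)=\mathrm{tr}P_j-2\,\mathrm{tr}\hat P_j+\langle\hat P_j,W_j\rangle.
$$
Therefore
$$
\mathrm{tr}(P_j-\hat P_j)\le\langle A_j,Y_j\rangle\le2\,\mathrm{tr}(P_j-\hat P_j),\tag{8}
$$
and likewise for $Q_j$ and $B_j$. Put $w_j=\langle E_j,Y_j\rangle=q_{P_j,Q_j}(Y_j)$. Part (i) follows from (8), the identity $E_j=P_jY_j+Y_jQ_j$, and Cauchy–Schwarz.

For (ii), let $\nu=\|(E_j)\|_{\rm rc}$ be attained at $E_j=A_j^\circ+B_j^\circ$. Since $\mathrm{tr}\hat P_j-\mathrm{tr}P_{j-1}\le\|E_j\|_*/k\le\nu/k$, inequality (8) gives
$$
\tau\le2\nu+\sum_jw_j.\tag{9}
$$
Set $\mu=1/(16k^2)$, fix $\epsilon>0$, and define
$$
\Gamma=\Big(\sum_jA_j^\circ A_j^{\circ T}+\mu^2P_k^2+\epsilon^2I\Big)^{1/2},\qquad\tilde P_j=(P_j^2+\mu^2\Gamma^2)^{1/2}.
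$$
Define $\Gamma'$ and $\tilde Q_j$ in the same way from $\sum_jB_j^{\circ T}B_j^\circ$ and the $Q_j$. The triangle inequality for the nuclear norm gives
$$
\chi:=\mathrm{tr}\Gamma+\mathrm{tr}\Gamma'\le\nu+\mu\tau+\epsilon(m+n).
$$
We have $\|\tilde P_j^{-1}P_j\|\le1$ and $\|\tilde P_j^{-1}E_j\|\le k$. Also, $\tilde P_j-P_j$ is positive semidefinite with trace at most $\mu\,\mathrm{tr}\Gamma$. The analogous facts hold for $\tilde Q_j$. Put $\tilde Y_j=\tilde P_j^{-1}P_jY_jQ_j\tilde Q_j^{-1}$. Then
$$
Y_j-\tilde Y_j=\tilde P_j^{-1}(\tilde P_j-P_j)Y_j+\tilde P_j^{-1}P_jY_j(\tilde Q_j-Q_j)\tilde Q_j^{-1},
$$
so $\sum_j\langle E_j,Y_j-\tilde Y_j\rangle\le k^2\mu\chi=\chi/16$.

It remains to bound $\sum_j\langle E_j,\tilde Y_j\rangle$. Let $u$ be a unit eigenvector of $\Gamma$ with eigenvalue $\lambda$, and put $\Omega_j=(\tilde P_j^2+y^2I)^{-1}$ for $y>0$. Then
$$
\Omega_jA_jA_j^T\Omega_j\preceq\Omega_j(\Omega_j^{-1}-\Omega_{j-1}^{-1})\Omega_j\preceq\Omega_{j-1}-\Omega_j.
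$$
The last step holds because the difference equals $(\Omega_{j-1}-\Omega_j)\Omega_{j-1}^{-1}(\Omega_{j-1}-\Omega_j)$. We have $\tilde P_0=\mu\Gamma$ and $\tilde P_k^2\preceq4\mu^{-2}\Gamma^2$. With $\alpha=\mu\lambda$ and $\beta=2\lambda/\mu$, telescoping gives
$$
\sum_j\|u^T\Omega_jA_j\|^2\le\frac1{\alpha^2+y^2}-\frac1{\beta^2+y^2}\le\min\{\alpha^{-2},\,y^{-2},\,\beta^2y^{-4}\}.
$$
Since $\tilde P_j^{-1}=\frac2\pi\int_0^\infty\Omega_j\,dy$, Minkowski's inequality yields
$$
\Big(\sum_j\|u^T\tilde Y_j\|^2\Big)^{1/2}\le\Big(\sum_j\|u^T\tilde P_j^{-1}A_j\|^2\Big)^{1/2}\le\frac2\pi\Big(2+\log\frac2{\mu^2}\Big)=:\ell.\tag{10}
$$
Also $\sum_j\|u^TA_j^\circ\|^2\le\lambda^2$. Summing over an eigenbasis of $\Gamma$ gives $\sum_j\langle A_j^\circ,\tilde Y_j\rangle\le\ell\,\mathrm{tr}\Gamma$. By symmetry, $\sum_j\langle B_j^\circ,\tilde Y_j\rangle\le\ell\,\mathrm{tr}\Gamma'$. Hence
$$
\sum_jw_j\le(\ell+1/16)\chi\le(6+3\log k)\chi.
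$$
Insert this in (9), let $\epsilon\to0$, and use $(6+3\log k)\mu\le1/2$. ∎

## C Proof of the main results in Section 3

### C.1 Proof of Theorem 1

*Proof.* Every query point is a convex combination of $X$ and the $O_t$, so it lies in $\mathcal B$.

The tree has depth at most $J$. A leaf whose interval contains a given $t$ is determined by the set of depths at which its path takes the extrapolated child. Since $s\ge2J$,
$$
\sum_{v\in\mathcal L:\ t\in I_v}s^{-r_v}\le\sum_r\binom Jrs^{-r}=(1+1/s)^J\le2.\tag{11}
$$
Similarly, there are at most $2^j\binom Jr$ vertices of depth $j$ and order $r$. They are internal only if $2^j<T/s^r$. So there are at most $\sum_r2\binom JrT/s^r\le4T$ internal vertices. The tree is ternary, so $k\le8T+1\le9T$. Each leaf makes two queries. ∎

### C.2 Proof of Theorem 2

The three lemmas of this section hold for every realization of the noise. Let $\hat f(B,a):=a(f(B/a)-f^*)$, which is convex for $a>0$. For pairs $h$ of nonnegative total weight, define
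$$
F_v(h):=\gamma^{r_v}\big[\hat f(b_v+\gamma^{-r_v}h)-\hat f(b_v)\big].
$$
Each $F_v$ is convex and vanishes at $0$. Let $h_v=h(I_v)$. If $v$ is internal, let $h_v'=h(I_v')$, where $I_v'$ is the first half of $I_v$. The functions of its left, extrapolated and right children are then
$$
F_v,\qquad\gamma F_v(\cdot/\gamma),\qquad F_v(h_v'+\cdot)-F_v(h_v').\tag{12}
$$
Define
$$
e_v:=\begin{cases}\pi_v\big[\gamma F_v(h_v'/\gamma)-F_v(h_v')\big]&\text{if }v\notin\mathcal L,\\[2pt] \pi_v\big[\langle\nabla F_v(h_v),h_v\rangle-F_v(h_v)\big]&\text{if }v\in\mathcal L,\end{cases}
\qquad\mathcal E:=\theta\sum_{v\notin\mathcal L}e_v+\sum_{v\in\mathcal L}e_v.
$$
All $e_v$ are nonnegative by convexity.

**Lemma 5.** *It holds that*
$$
2T(f(X^+)-f^*)-T(f(X)-f^*)+\mathcal E\le\sum_{v\in\mathcal L}\pi_v\sum_{t\in I_v}\langle\nabla f(Z_v^+),O_t-X^*\rangle.
$$

*Proof.* By (12), the sum of $\pi_uF_u(h_u)$ over the children $u$ of $v$ equals $\pi_vF_v(h_v)+\theta e_v$. Summing over the tree gives
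$$
F_o(h_o)+\mathcal E=\sum_{v\in\mathcal L}\pi_v\langle\nabla F_v(h_v),h_v\rangle.
$$
Here $F_o(h_o)=2T(f(X^+)-f^*)-T(f(X)-f^*)$. Finally, with $Z=Z_v^+$, convexity gives
$$
\langle\nabla F_v(h_v),(O_t,1)\rangle=f(Z)-f^*+\langle\nabla f(Z),O_t-Z\rangle\le\langle\nabla f(Z),O_t-X^*\rangle.\qquad∎
$$

We next bound the same sum with the observed gradients.

**Lemma 6.** *There is an absolute constant $C_1$ such that*
$$
\sum_{v\in\mathcal L}\pi_v\sum_{t\in I_v}\langle G_v^+,O_t-X^*\rangle\le C_1JR\,\|(E_v)\|_{\rm rc}.
$$

*Proof.* In this proof, sums over $v$ run over leaves. Let $q_t$ be the form used at step $t$, and let $\tau_t$ be the corresponding value of $\mathrm{tr}P+\mathrm{tr}Q$. Let $\tau=\tau_{T+1}$ be the final value. Put $\bar G_t=\sum_{v:\,t\in I_v}\pi_vG_v^+$ and $S_t=\bar G_1+\dots+\bar G_t$. Since $|I_v|\le s^{r_v}$ for leaves,
$$
S_t-M_t=\sum_{v:\ t\in I_v}\alpha_{t,v}E_v,\qquad0\le\alpha_{t,v}=\frac{t+1-\min I_v}{s^{3r_v}}\le\frac{s^{-r_v}}{|I_v|}.\tag{13}
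$$
Let $\psi_0=0$, and let $\psi_t=\min_{O\in\mathcal B}\{\langle S_t,O\rangle+q_t(O)/R\}$ be attained at $O_t-D_t$. Then $\|D_t\|\le2R$. The optimality of $O_t$ for its quadratic subproblem gives
$$
\begin{aligned}
\psi_t&\ge\langle S_t,O_t\rangle+q_t(O_t)/R+q_t(D_t)/R-\langle S_t-M_t,D_t\rangle\\
&\ge\psi_{t-1}+\langle\bar G_t,O_t\rangle+q_t(D_t)/R-\langle S_t-M_t,D_t\rangle.
\end{aligned}
$$
Since $\psi_T\le\langle S_T,X^*\rangle+R\tau$, summation yields
$$
\sum_t\langle\bar G_t,O_t-X^*\rangle\le R\tau+\sum_t\big[\langle S_t-M_t,D_t\rangle-q_t(D_t)/R\big].\tag{14}
$$
The matrix $E_v$ is processed at the end of $I_v$. So for $t\in I_v$, Lemma 4(i) and (2) give
$$
\langle E_v,D_t\rangle\le\frac R2w_v+\frac{q_t(D_t)}{2R}+2R\sum_{i\in I_v}(\tau_{i+1}-\tau_i).
$$
Insert this in (13). By (11), the terms in $q_t(D_t)$ are absorbed in (14). Using (11) again, the last sum in (14) is at most
$$
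\sum_vs^{-r_v}\Big[\frac R2w_v+2R\sum_{i\in I_v}(\tau_{i+1}-\tau_i)\Big]\le R\tau+4R\tau.
$$
The left side of (14) is therefore at most $6R\tau$. Lemma 4(ii) with $k\le9T$ completes the proof. ∎

The main step concerns the exact differences $\bar E_v:=\pi_vs^{3r_v}(\nabla f(Z_v^+)-\nabla f(Z_v^-))$.

**Lemma 7.** *There is a constant $C_2$, depending only on $p$, such that for every $\sigma>0$,*
$$
\sigma\|(\bar E_v)\|_{\rm rc}\le C_2\Big(\frac s\theta\,\mathcal E+\frac{L_*\sigma^2}T+\frac{sL_{p,*}\sigma^{p+1}}{T^{p-1}}\Big).
$$

*Proof.* Fix a $\sigma$-bounded family $(Y_v)_{v\in\mathcal L}$. By (6), it suffices to bound $\sum_v\langle\bar E_v,Y_v\rangle$. Expectations in this proof are over auxiliary Gaussians only.

For each vertex $v$, write $b_v=(B_v,a_v)$ and set
$$
H_v(U):=\pi_vF_v(s^{3r_v}U,0)=\pi_v\gamma^{r_v}a_v\Big[f\Big(\frac{B_v+s^{5r_v}U}{a_v}\Big)-f\Big(\frac{B_v}{a_v}\Big)\Big].
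$$
We have $a_v\ge T$ and $\pi_v\le\theta^{r_v}$. By (3), $\mathcal D^pH_v$ is thus Lipschitz with constant $L_{p,*}/T^p$. Let $\phi_v$ and $\Pi_v$ be the functions on $\mathbb R_+^{\mathcal L}$ that Lemma 2 associates with $H_v$. They share the error constant
$$
\varrho=9\cdot2^pL_{p,*}\sigma^{p+1}/T^p.
$$
Let $\mathbf 1_v$ be the indicator vector of the leaves in the subtree of $v$, and put $m_v:=\phi_v(\mathbf 1_v)$. An *antichain* is a set of vertices none of which descends from another. Let $\Phi$ be the maximum of $\sum_{v\in\mathcal C}m_v$ over all antichains $\mathcal C$.

*Step 1: reduction to $\Phi$.* Let $v$ be a leaf. The tangent inequality for $F_v$ at $h_v$ gives
$$
H_v(Y_v)\ge-e_v+\pi_vs^{3r_v}\langle\nabla f(Z_v^+),Y_v\rangle.
$$
Also $\nabla H_v(0)=\pi_vs^{3r_v}\nabla f(Z_v^-)$. Hence $\langle\bar E_v,Y_v\rangle\le e_v+\eta(1)$, where
$$
\eta(y):=H_v(yY_v)-y\langle\nabla H_v(0),Y_v\rangle.
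$$
The function $\eta$ is convex and nonnegative, with $\eta(0)=0$. For a standard normal $g$, it follows that $m_v=\mathbb E\eta(g)\ge\eta(1)\,\mathbb E[g1_{g\ge1}]\ge\eta(1)/5$. Since the leaves form an antichain,
$$
\sum_{v\in\mathcal L}\langle\bar E_v,Y_v\rangle\le\sum_{v\in\mathcal L}e_v+5\Phi.\tag{15}
$$

*Step 2: comparison of a child with its parent.* We claim that, for every child $u$ of $v$,
$$
\phi_u(x)\le(1+C\gamma)\phi_v(x)+e_v+C\varrho\qquad\forall x\in[0,1]^{\mathcal L}.\tag{16}
$$

- For the left child, $\phi_u=(1-\theta)\phi_v$.
- For the extrapolated child, $H_u(U)=\theta\gamma H_v(s^5U)$. Lemma 2(iv) with $\kappa=s^5$ and $\theta\kappa^{p+1}=1$ gives $\phi_u(x)\le C\gamma(\phi_v(x)+\varrho)$.
- For the right child, convexity gives $F_v(h_v'+h)\le\gamma F_v(h_v'/\gamma)+(1-\gamma)F_v(h/(1-\gamma))$. Thus $H_u(U)\le e_v+(1-\gamma)H_v(U/(1-\gamma))$. Now apply Lemma 2(iv) with $\kappa=1/(1-\gamma)\le16/15$.

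*Step 3: summation over the tree.* Applying (16) to each leaf separately would charge $e_v$ once for every leaf below $v$. Lemma 3 lets us charge it only $Cs$ times.

Let $\mathcal C$ be an antichain that attains $\Phi$, and let $\mathcal C_u$ be its part in the subtree of $u$. Telescoping along the path from the root to each $z\in\mathcal C$ gives
$$
\sum_{z\in\mathcal C}\Pi_z(\mathbf 1_z)=\sum_{z\in\mathcal C}\Pi_o(\mathbf 1_z)+\sum_{v\notin\mathcal L}\ \sum_{u\text{ child of }v}\ \sum_{z\in\mathcal C_u}(\Pi_u-\Pi_v)(\mathbf 1_z).\tag{17}
$$
Since $|\mathcal C|\le k\le9T$, the left side is at least $\Phi-9T\varrho$.

Fix a child $u$ of $v$, and consider the polynomial
$$
\xi\mapsto(\Pi_u-\Pi_v)\Big(\sum_{z\in\mathcal C_u}\xi_z\mathbf 1_z\Big),\qquad\xi\in\{0,1\}^{\mathcal C_u}.
$$
It has degree at most $p/2$ and vanishes at $0$. The vectors $\mathbf 1_z$ have disjoint supports, so its argument lies between $0$ and $\mathbf 1_v$. By (16) and Lemma 2(i) and (iii), its values lie between $-(m_v+2\varrho)$ and $C\gamma m_v+e_v+C\varrho$. Since $\gamma=s^{-2}$, Lemma 3 with $y=1/s$ gives
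$$
\sum_{z\in\mathcal C_u}(\Pi_u-\Pi_v)(\mathbf 1_z)\le C\Big(\frac{m_v}s+s(e_v+\varrho)\Big).
$$
In the same way, Lemma 3 with $y=1$ gives $\sum_{z\in\mathcal C}\Pi_o(\mathbf 1_z)\le C(m_o+\varrho)$.

The internal vertices at each of the depths $0,\dots,J-1$ form an antichain, so $\sum_{v\notin\mathcal L}m_v\le J\Phi$. There are at most $4T$ internal vertices. Thus (17) yields
$$
\Phi\le Cm_o+\frac{CJ}s\,\Phi+Cs\Big(\sum_{v\notin\mathcal L}e_v+T\varrho\Big).
$$
Recall that $s=J^2$. Once $J$ exceeds a constant depending on $p$, the middle term can be absorbed, and
$$
\Phi\le Cm_o+Cs\Big(\sum_{v\notin\mathcal L}e_v+T\varrho\Big).\tag{18}
$$
For smaller $J$, the size of the tree is bounded in terms of $p$. Then (18) follows by iterating $m_u\le Cm_v+e_v+C\varrho$, which is a consequence of (16).

Finally, $\nabla H_o$ is $(L_*/T)$-Lipschitz, so $m_o\le4L_*\sigma^2/T$ by Lemma 2(ii). Combining this with (15) and (18) proves the lemma. ∎

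*Proof of Theorem 2.* The sample in $G_v^+$ is drawn after all $O_t$ with $t\in I_v$ have been chosen. So the right side of Lemma 5 and the left side of Lemma 6 have the same expectation.

Next, $\pi_vs^{3r_v}\le1$. Each $E_v-\bar E_v$ is therefore a difference of two query errors, multiplied by a deterministic number in $[0,1]$. Take all $A_j=0$ in (5). The concavity and monotonicity of $S\mapsto\mathrm{tr}\,S^{1/2}$ give
$$
\mathbb E\|(E_v-\bar E_v)\|_{\rm rc}\le\mathrm{tr}\big(4kV^TV/N\big)^{1/2}\le6\sqrt{T/N}\,\|V\|_*.
$$

Now apply Lemma 7 with $\sigma=C_1C_2JRs/\theta=C_1C_2J^{10p+13}R$. This gives
$$
C_1JR\|(\bar E_v)\|_{\rm rc}\le\mathcal E+CJR\Big(\frac{L_*\sigma}T+\frac{sL_{p,*}\sigma^p}{T^{p-1}}\Big).
$$
When these bounds are combined with Lemmas 5 and 6, the gain $\mathcal E$ cancels. What remains is
$$
2T\big(\mathbb Ef(X^+)-f^*\big)\le T(f(X)-f^*)+CJR\Big(\frac{L_*\sigma}T+\frac{sL_{p,*}\sigma^p}{T^{p-1}}+\sqrt{\frac TN}\,\|V\|_*\Big).
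$$
Divide by $2T$ and substitute the values of $s$ and $\sigma$. ∎

### C.3 Proof of Theorem 3

*Proof.* The condition $K\ge289$ ensures $J\ge2$. By Theorem 1, the number of queries is at most $1+36JT\le K$.

The starting point $X^{(0)}$ minimizes $\langle G(0),\cdot\rangle$ over $\mathcal B$. With $\zeta=G(0)-\nabla f(0)$, smoothness and convexity give
$$
f(X^{(0)})-f^*\le\langle\nabla f(0),X^{(0)}-X^*\rangle+\tfrac12L_*R^2\le2R\|\zeta\|_*+\tfrac12L_*R^2,
$$
and $\mathbb E\|\zeta\|_*\le\|V\|_*/\sqrt N$.

Apply Theorem 2 conditionally to each pass. The initial gap is multiplied by $2^{-2J}=T^{-2}$, and the additive errors sum to at most twice that of one pass. By the choice of $J$, we have $J\le\log_2K$ and $T\ge cK/\log K$. The resulting powers of $\log K$ in the three terms are $10p+16$, $10p^2+14p+3$ and $3/2$. The first two are at most $18p^2$ for $p\ge2$. ∎

## D Proof of the main results in Section 4

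### D.1 Proof of Theorem 4

*Proof.* Since
$$
\varepsilon_p(K)\le\frac{L_*R^2}{K^2}+\min\Big\{\frac{L_*R^2}K,\frac{L_{p,*}R^{p+1}}{K^p}\Big\},
$$
it suffices to prove a lower bound for each of the two summands.

*The first summand.* We use the classical bound of Nemirovski and Yudin (1983, Chapter 7). For every deterministic first-order method with $K$ queries in dimension at least $c_0K$, there is a convex quadratic $f_0$ on which its error is at least $cL_*R^2/K^2$. This quadratic has Hessian at most $L_*I$ and a minimizer of Euclidean norm at most $R$. Take $f(X)=f_0(X\mathbf e_1)$. It satisfies Assumption 1(a)–(c) for every $L_{p,*}\ge0$, and a query to $f$ amounts to a query to $f_0$.

*The second summand.* Like Guzmán and Nemirovski (2015), we smooth a maximum of shifted linear forms. A recursive smoothing controls all derivatives at once and loses no logarithm.

Let $\varphi_0(y)=e^{y-1}$ for $y\le1$ and $\varphi_0(y)=y$ for $y\ge1$. Let $\varphi$ be its convolution with an even smooth probability density supported in $[-1,1]$. Then $\varphi$ is positive and convex, with $0<\varphi'\le1$. It equals $y$ for $y\ge2$, and it is a multiple of $e^y$ for $y\le0$. Hence $|\varphi^{(j)}|\le C\varphi'$ for $2\le j\le p+1$.

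Put $l=K+1$, and define functions on $\mathbb R^l$ by
$$
g_l(x)=x_l,\qquad g_i(x)=g_{i+1}(x)-3+\varphi\big(x_i-g_{i+1}(x)+3\big)\quad(i<l).
$$
The map $(a,b)\mapsto b+\varphi(a-b)$ is convex and nondecreasing in $b$, so each $g_i$ is convex. Induction on $i$ gives two further properties:

- $g_1(x)\ge x_l-3l$.
- If $x_i=\dots=x_l$, then $g_i$ equals the $i$th coordinate function in a neighborhood of $x$.

We next bound derivatives along a line whose direction has $\ell_\infty$ norm at most one. The first derivative $g_i'$ is a convex combination of $x_i'$ and $g_{i+1}'$, so $|g_i'|\le1$. Let $2\le j\le p+1$, and suppose that the derivatives of orders $1,\dots,j-1$ are bounded by $C$ for all $i$. Faà di Bruno's formula gives
$$
|g_i^{(j)}|\le(1-\varphi')|g_{i+1}^{(j)}|+C\varphi',
$$
where $\varphi'$ is evaluated at $x_i-g_{i+1}+3$. The right side is a convex combination and $g_l^{(j)}=0$, so $|g_i^{(j)}|\le C$ for all $i$. By polarization, the derivatives of $g_1$ of orders $2$ and $p+1$ have $\ell_\infty$-induced norm at most $C$, independently of $l$.

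For orthonormal $u_1,\dots,u_l\in\mathbb R^m$, set
$$
x_i(X)=\frac{6l}R\,u_i^TX\mathbf e_i,\qquad f(X)=\alpha\,g_1(x(X)),\qquad\alpha=c\min\Big\{\frac{L_*R^2}{l^2},\frac{L_{p,*}R^{p+1}}{l^{p+1}}\Big\}.
$$
Since $\|x(X)\|_\infty\le6l\|X\|/R$, Assumption 1(a)–(c) holds for small enough $c$. The matrix $-R\sum_iu_i\mathbf e_i^T$ lies in $\mathcal B$ and has all $x_i=-6l$. Therefore $f^*\le-6l\alpha$.

Let $X_1,\dots,X_K$ be the queries and $X_l$ the output. When $X_i$ is produced, choose $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to $X_1\mathbf e_i,\dots,X_i\mathbf e_i$. This is possible if $m\ge2l$ and $n\ge l$, which holds for $c_0\ge4$. Then $x_j(X_i)=0$ for all $j\ge i$. By the second property above, $f$ near $X_i$ depends only on $u_1,\dots,u_i$. So each query can be answered consistently with all later choices.

At the output, $x_l(X_l)=0$. The first property gives $f(X_l)\ge-3l\alpha$, and hence
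$$
f(X_l)-f^*\ge3l\alpha\ge c\min\Big\{\frac{L_*R^2}K,\frac{L_{p,*}R^{p+1}}{K^p}\Big\}.\qquad∎
$$

### D.2 Proof of Theorem 5

*Proof.* The lower bound is Theorem 4. For the upper bound, the conditional gradient method with step sizes $2/(t+2)$ has error at most $8L_*R^2/(K+2)$ on $\mathcal B$ after $K$ gradients (Jaggi, 2013, Theorem 1). Use it when the first term attains the minimum in $\varepsilon_p(K)$. Otherwise, use Theorem 3 with $V=0$, in which case *TreeMuon* is deterministic. ∎
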